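# An Exact Plancherel Theorem for Infinite-Dimensional Neural Networks via Ridgelet Transform on the Hilbert Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimension the ridgelet transform preserves the $L^2$ norm, and a network with ridgelet coefficients reproduces its target. The recent Gaussian-weighted transform on a Hilbert space preserves a different norm and returns the target only up to a frame operator. We ask whether other input and direction measures make this operator the identity. For inputs whose rescaled coordinates are independent with a common density, locally bounded below on an interval, we answer the question completely. A suitable direction measure exists if and only if the coordinates are uniform and all moments of the filter vanish. This gives an exact reconstruction formula on the Hilbert cube, including one for ReLU, and a countable Parseval frame of neurons. Both weights of the earlier construction must be abandoned: a Gaussian $L^2$ space has no frame of ridge functions, whatever their profiles, and no homogeneous direction measure works on the cube. For inputs made of independent blocks uniform on a convex body, an exact identity exists precisely when the body is extremal for Turán's problem on positive definite functions. Thus one exists for an infinite product of discs, but not of triangles.

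**Keywords.** Ridgelet transform; infinite-dimensional inputs; Plancherel identity; frame measure; Hilbert cube; Turán problem.

**Mathematics Subject Classification (2020).** 42C40, 42C15, 42A82, 41A30, 46G12, 68T07.

## 1 Introduction

We study when the ridgelet transform on an infinite-dimensional input space is an isometry of $L^2$. The answer depends on the analysis filter, the density of the input coordinates, and the shape of their domain.

### 1.1 From a frame operator to the identity

Let $\mu$ be a probability measure on a separable real Hilbert space $\mathcal H$. A *filter* is a nonzero real Schwartz function $\rho$ on $\mathbb R$. The ridgelet transform
$$
R_\rho f(a,b)=\int_{\mathcal H}f(x)\rho(\langle a,x\rangle-b)\,\mu(dx)
$$
assigns a coefficient to the neuron with direction $a$ and bias $b$. Given a sigma-finite positive Borel measure $\nu$ on directions, put
$$
\|R_\rho f\|_\nu^2=\int_{\mathcal H}\int_{\mathbb R}|R_\rho f(a,b)|^2\,db\,\nu(da).
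$$
We call $\nu$ a *Plancherel measure* for $(\mu,\rho)$ if $\|R_\rho f\|_\nu=\|f\|_{L^2(\mu)}$ for all $f\in L^2(\mu)$. We call it a *frame measure* if the two sides are comparable up to constants. When $\mu$ is uniform on a bounded domain of $\mathbb R^d$ and $\rho$ is admissible, a multiple of Lebesgue measure is a Plancherel measure.

Sonoda, Galimberti, Xu, Ishikawa, and Ikeda [1] extended the transform to infinite dimension, with a Gaussian $\mu$ and a dilation-homogeneous $\nu$. Their Plancherel identity uses a spectral norm, and synthesis returns $T_\alpha f$ in place of $f$. The frame operator $T_\alpha$ is inverted between an abstract completion and its dual, and they claim no stability in $L^2(\mu)$.

Is this correction forced by infinite dimension, or only by the choice of measures?

The obvious candidates for removing it fail. The Lebesgue measures of increasing subspaces have no limit on $\mathcal H$, and their successive differences are signed. The Hilbert cube has a Fourier basis indexed by a lattice, but a filter spreads each direction continuously along a line, so it cannot pick out that lattice.

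### 1.2 Main results

The inputs are the product measures of Section 1.4. They include the Gaussian measures of [1] and the uniform measure on a Hilbert cube, a standard model for parametric differential equations [2]. A filter is *flat* if all its moments vanish.

**Exact Plancherel identity.** For scalar coordinates, a Plancherel measure exists if and only if the coordinates are uniform and the filter is flat. In every other case there is not even a frame measure (Theorem 4.3). The Plancherel measure can be taken discrete.

**Reconstruction.** On the Hilbert cube, every square-integrable target with values in a separable Hilbert space is the sum of its ridgelet series, with no correction. A single direction measure serves ReLU, $\tanh$, and Gaussian activations (Theorem 5.1).

**Obstructions.** In every dimension at least two, we determine the least condition number of a frame of ridge functions in a weighted $L^2$ space (Theorem 2.2). It is infinite for Gaussian weights, so no change of activation or parameter measure makes the Gaussian transform stable. On the cube, no frame measure is homogeneous, and none serves all band-pass filters (Theorem 4.2).

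**Geometry.** For blocks uniform on a convex body $E$ and a flat filter, a Plancherel measure exists if and only if the Turán constant of $E-E$ equals the volume of $E$ (Theorem 3.6). No such condition arises for finitely many blocks.

**Scope.** The direction measure comes from an iteration that uses a representation theorem for positive functionals. We give no closed formula for it and no convergence rate. Reconstruction holds in $L^2(\mu)$. The necessity of flatness is proved for scalar coordinates only.

### 1.3 Related work

Finite-dimensional reconstruction formulas and ridgelet frames go back to Murata [3] and Candès [4]. They have been extended to unbounded activations [5] and to Banach lattices [6]. In infinite dimension, besides [1], Martias [7] obtained a ridgelet identity on Wiener space that relates Gaussian measures of different variances. We know of no earlier ridgelet isometry of $L^2(\mu)$ for such infinite-dimensional inputs.

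Frame measures for exponentials were introduced in [8]. Lai [9] showed that a density with a Fourier frame is bounded above and below on its support. Dutkay and Lai [10, Theorem 1.3] bounded the condition number from below by the ratio of these two bounds. Their proof uses that a translation multiplies an exponential by a constant. Theorem 2.2 extends the inequality to arbitrary ridge profiles on convex domains, using a differential identity of the type studied by John [11].

Turán's problem was solved for balls by Gorbachev [12] and for convex tiles by Arestov and Berdysheva [13]; see also [14]. Kolountzakis, Lev, and Matolcsi [15] develop its duality theory. Lemma 3.3 is a duality statement of the same kind, and the necessity proof in Theorem 3.6 ends with the usual weak duality argument.

### 1.4 Notation and organization

Fix $k\ge1$ and a nonempty open convex set $E\subset\mathbb R^k$. Let $p$ be a probability density on $E$ with finite second moment and $1/p\in L^1_{\rm loc}(E)$. Let $U_1,U_2,\dots$ be independent with density $p$, and let $\ell_j>0$ satisfy $\sum\ell_j^2<\infty$. From now on,
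$$
\mathcal H=\ell^2(\mathbb N;\mathbb R^k),\qquad \mu=\text{the law of }(\ell_jU_j)_{j\ge1}.
$$
We call $\mu$ *uniform* if $E$ is bounded and $p=1/|E|$ almost everywhere. For $k=1$ this is the Hilbert cube. The norm of $L^2(\mu)$ is $\|\cdot\|$, and $L^2_n$ is the subspace of functions of $U_1,\dots,U_n$.

Fourier transforms use the kernel $e^{-i\xi\cdot y}$. As in [1], we write $\rho^\sharp$ for the transform of a filter or activation, and $\widehat h$ otherwise. A filter is flat exactly when $\int|\rho^\sharp|^2|\omega|^{-\alpha}d\omega<\infty$ for all $\alpha>0$. *Band-pass* filters, those with $\rho^\sharp\in C_c^\infty(\mathbb R\setminus\{0\})$, are flat.

Put $Ff(a)=\int fe^{-i\langle a,x\rangle}d\mu$ and $w=|\rho^\sharp|^2/2\pi$. Define a measure $\nu^\rho$ by
$$
\int G\,d\nu^\rho=\int_{\mathcal H}\int_{\mathbb R}w(\omega)G(\omega a)\,d\omega\,\nu(da).
$$
Since $w$ is even, $\nu^\rho$ is symmetric under $a\mapsto-a$. By Fubini, the transform of $R_\rho f(a,\cdot)$ is $\rho^\sharp(-\omega)Ff(\omega a)$, which is the Fourier-slice identity of [1]. Hence
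$$
\|R_\rho f\|_\nu^2=\int|Ff|^2\,d\nu^\rho. \tag{1}
$$

We identify $\xi\in\mathbb R^{kn}$ with the direction $(\xi_1/\ell_1,\dots,\xi_n/\ell_n,0,\dots)$. Then $\mathbb R^{kn}\subset\mathbb R^{k(n+1)}$, and the restriction of $Ff$ to $\mathbb R^{kn}$ depends only on the projection of $f$ onto $L^2_n$.

Section 2 shows that the input must be uniform. Section 3 constructs Plancherel measures, and Section 4 completes the characterization on the cube. Section 5 gives reconstruction formulas, Section 6 examples, and Section 7 open questions.

## 2 Frames of ridge functions

We first allow arbitrary activations and parameter measures. Even in this generality, stability restricts the input density.

**Definition 2.1 (Ridge frame).** A ridge function has the form $g(x)=\phi(\langle a,x\rangle)$ with $\phi:\mathbb R\to\mathbb C$ Borel. Let $(g_\theta)$ be ridge functions in an $L^2$ space, indexed by a measure space $(\Theta,\lambda)$, with $\theta\mapsto\langle f,g_\theta\rangle$ measurable for each $f$. They form a *ridge frame* with bounds $0<A\le B<\infty$ if
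$$
A\|f\|^2\le\int|\langle f,g_\theta\rangle|^2\,\lambda(d\theta)\le B\|f\|^2\qquad\text{for all }f.
$$
Both the direction and the profile may depend on $\theta$.

**Theorem 2.2 (Condition number of a ridge frame).** *Let $d\ge2$, let $O\subset\mathbb R^d$ be open and convex, and let $W$ be a probability density on $O$ with $1/W\in L^1_{\rm loc}(O)$. Every ridge frame in $L^2(W\,dy)$ satisfies*
$$
\frac BA\ge\frac{\operatorname{ess\,sup}_OW}{\operatorname{ess\,inf}_OW}.
$$
*If the right side is finite, it is attained.*

*Proof.* By Cauchy–Schwarz, each $g_\theta$ is locally integrable on $O$. For $u,u'\in C_c^\infty(O)$ put
$$
L_\theta(u)=\int u\,\overline{g_\theta}\,dy,\qquad \mathcal Q(u,u')=\int L_\theta(u)\overline{L_\theta(u')}\,\lambda(d\theta).
$$
The frame inequality for $f=u/W$ reads
$$
A\int|u|^2/W\le\mathcal Q(u,u)\le B\int|u|^2/W. \tag{2}
$$
The real-linear map $v\mapsto L_\theta(\partial_vu)$ vanishes on vectors orthogonal to the direction of $g_\theta$. Its values therefore lie on one real line through $0$ in $\mathbb C$. Consequently
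$$
\operatorname{Im}\mathcal Q(\partial_eu,\partial_zu)=0\qquad(e,z\in\mathbb R^d). \tag{3}
$$

Let $y_0$ and $y_0+z$ be Lebesgue points of $1/W$, and choose a unit vector $e\perp z$. Take a smooth bump $\chi$ so close to $y_0$ that the translates $\chi_t=\chi(\cdot-tz)$, $0\le t\le1$, are supported in one compact subset of $O$. For $N>0$ put $u_t(y)=\chi_t(y)\exp(iNe\cdot y)$.

We have $\partial_tu_t=-\partial_zu_t$. The functions $\partial_zu_t$ and $\partial_eu_t-iNu_t$ are bounded uniformly in $N$ and $t$. Thus (2) and (3) give
$$
0=N\operatorname{Re}\mathcal Q(u_t,\partial_zu_t)+O(1)=-\frac N2\frac d{dt}\mathcal Q(u_t,u_t)+O(1).
$$
It follows that $\mathcal Q(u_1,u_1)-\mathcal Q(u_0,u_0)\to0$ as $N\to\infty$. By (2),
$$
A\int|\chi_1|^2/W\le B\int|\chi_0|^2/W.
$$
Shrinking $\chi$ to $y_0$ yields $A/W(y_0+z)\le B/W(y_0)$, which proves the bound.

The exponentials with Lebesgue parameter measure attain it, since $\int|\widehat{fW}|^2=(2\pi)^d\int|f|^2W^2$. ∎

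**Corollary 2.3 (Uniformity of the input).** *If $L^2(\mu)$ has a ridge frame, then $\mu$ is uniform.*

*Proof.* The orthogonal projection onto $L^2_n$ maps a frame to a frame of $L_n^2$ with the same bounds. By independence, it maps $\phi(\langle a,x\rangle)$ to a function of $\sum_{j\le n}\ell_ja_j\cdot U_j$. Theorem 2.2 with $W=p^{\otimes n}$ gives
$$
(\operatorname{ess\,sup}p/\operatorname{ess\,inf}p)^n\le B/A\qquad(n\ge2).
$$
So $p$ is constant on $E$. An open convex set of finite volume is bounded. ∎

## 3 The Plancherel identity

We build a Plancherel measure in stages. At each stage we represent the missing part of the norm by a positive measure and capture a fixed fraction of it with new directions. In Sections 3.1 and 3.2, $\mu$ is uniform.

### 3.1 Test functions and the Turán property

Let $m_n$ be Lebesgue measure on $\mathbb R^{kn}$ multiplied by $(|E|/(2\pi)^k)^n$, so that $\int|Ff|^2dm_n=\|f\|^2$ on $L^2_n$. Define the cone
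$$
\mathcal G_n=\{\widehat h:\ h\in C_c^\infty((E-E)^n),\ \widehat h\ge0\}.
$$
For $G=\widehat h\in\mathcal G_n$ put $\|G\|_1=\int G\,dm_n=|E|^nh(0)$. The cone is invariant under translations, reflection in the origin, and permutations of blocks. It contains $|Ff|^2$ for every $f\in C_c^\infty(E^n)$.

**Definition 3.1 (Turán property).** The set $E$ has the *Turán property* if $G(0)\le\|G\|_1$ for every $G\in\mathcal G_1$.

This says that $\int h\le|E|h(0)$ for smooth positive definite $h$ supported in $E-E$. The Turán constant of $E-E$ is the supremum of $\int h/h(0)$ over continuous positive definite $h\ne0$ vanishing outside $E-E$. The function $\mathbf 1_E*\mathbf 1_{-E}$ shows that it is at least $|E|$. By dilation and mollification, the Turán property means that it equals $|E|$.

For $G\in\mathcal G_{n+M}$ write $\overline G(\xi)=\int G(\xi,\zeta)\,m_M(d\zeta)$ for its marginal on $\mathbb R^{kn}$.

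**Lemma 3.2 (Sections and marginals).**

(a) *If $G\in\mathcal G_{n+M}$, then $G(\xi,\cdot)\in\mathcal G_M$, $\overline G\in\mathcal G_n$, and $\|\overline G\|_1=\|G\|_1$.*

(b) *Every $G\in\mathcal G_n$ satisfies $|\nabla G|\le C_{n,E}\|G\|_1$.*

(c) *If $E$ has the Turán property, every $G\in\mathcal G_n$ satisfies $G\le\|G\|_1$. In particular, $G(\xi,\zeta)\le\overline G(\xi)$ in (a).*

*Proof.* Write $G=\widehat h$. A section of $G$ is the transform of a partial Fourier integral of $h$, and $\overline G$ is the transform of $|E|^Mh(\cdot,0)$. This gives (a). Part (b) follows from $|h|\le h(0)$ and the boundedness of $E$. For $n=1$, part (c) is the definition applied to translates of $G$. The general case follows from (a) by integrating out one block at a time. ∎

We use Choquet's theorem on adapted spaces [16, Chapter 1] in the following form. Let $V$ be a real vector space of continuous functions on $\mathbb R^d$, spanned by its cone $V_+$ of nonnegative elements. Suppose that $V_+$ has no common zero and is stable under multiplication by $1+|\xi|^2$. Then every linear functional on $V$ that is nonnegative on $V_+$ is integration against a positive Radon measure.

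**Lemma 3.3 (Completion by a positive measure).** *Let $\gamma>0$, and let $\tau$ be a finite symmetric measure on $\mathbb R^{kn}$ with $\int G\,d\tau\le\gamma\|G\|_1$ on $\mathcal G_n$. There is a symmetric positive Radon measure $\tau'$ such that*
$$
\int G\,d(\tau+\tau')=\gamma\|G\|_1\quad(G\in\mathcal G_n),\qquad
\int|Ff|^2d(\tau+\tau')=\gamma\|f\|^2\quad(f\in L^2_n).
$$

*Proof.* Take $V=\mathcal G_n-\mathcal G_n$, so that $V_+=\mathcal G_n$. This cone has no common zero by translation invariance, and $(1+|\xi|^2)\widehat h$ is the transform of $h-\Delta h$. Apply Choquet's theorem to $G\mapsto\gamma\int G\,dm_n-\int G\,d\tau$, and symmetrize the resulting measure.

This gives the first identity, and hence the second for $f\in C_c^\infty(E^n)$. The second extends to $L^2_n$ by density, because $\sup|Ff|\le\|f\|$ identifies the limit in $L^2(\tau+\tau')$. ∎

### 3.2 Selecting a single dilation

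The measure $\tau'$ need not have the form $\nu^\rho$, since $\nu^\rho$ is an average over dilations. We concentrate that average near one dilation by using $M$ additional blocks. Their Jacobian suppresses large dilations, and the following set suppresses small ones.

Let $\Phi$ be the restriction of $|F1|^2$ to $\mathbb R^k$. It is a continuous probability density for $m_1$, with $0\le\Phi\le\Phi(0)=1$.

**Lemma 3.4 (A cutoff for small dilations).** *Suppose that $E$ has the Turán property. For every integer $r\ge1$ there are $M\ge r$ and a bounded symmetric Borel set $\Omega\subset\mathbb R^{kM}$ such that*
$$
\int_{t\Omega}G\,dm_M\le2t^r\|G\|_1\qquad(0<t\le1,\ G\in\mathcal G_M), \tag{4}
$$
$$
\int_{t\Omega}\Phi^{\otimes M}dm_M\ge\tfrac12\qquad(t\ge1). \tag{5}
$$

*Proof.* Since $\Phi(0)=1$, there are a ball $B_0\subset\mathbb R^k$ centred at $0$ and a number $\beta$ with
$$
2^{-1/r}m_1(B_0)<\beta<\int_{B_0}\Phi\,dm_1.
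$$
Let $\Omega_M$ be the set of $\zeta\in\mathbb R^{kM}$ with at least $\beta M$ blocks in $B_0$. It is symmetric and star-shaped about $0$. By the law of large numbers, $\int_{\Omega_M}\Phi^{\otimes M}dm_M\to1$.

For (4) we use a standard factorial moment bound, as in [17]. For an $r$-element set $J\subset\{1,\dots,M\}$, consider the event that $\zeta_j\in tB_0$ for all $j\in J$. The marginal of $G$ on these blocks is at most $\|G\|_1$ by Lemma 3.2. The event therefore has $G\,dm_M$-mass at most $(t^km_1(B_0))^r\|G\|_1$. Each point of $t\Omega_M$ lies in at least $\binom{\lceil\beta M\rceil}r$ of these events. Hence, for $t\le1$ and $\beta M\ge r$,
$$
\int_{t\Omega_M}G\,dm_M\le\binom Mr\binom{\lceil\beta M\rceil}r^{-1}m_1(B_0)^r\,t^r\|G\|_1.
$$
As $M\to\infty$, the constant tends to $(m_1(B_0)/\beta)^r<2$.

Fix a large $M$, and let $\Omega$ be the intersection of $\Omega_M$ with a large centred ball. Then (4) holds, and (5) holds at $t=1$. It holds for $t\ge1$ because $t\Omega\supset\Omega$. ∎

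**Proposition 3.5 (Capturing a fixed fraction).** *Suppose that $E$ has the Turán property and $\rho$ is flat. Let $\tau$ be a finite, symmetric, compactly supported measure on $\mathbb R^{kn}$, let $f\in L^2_n$, and let $\varepsilon>0$. There are $M$ and a finitely supported positive measure $\nu$ on $\mathbb R^{k(n+M)}$ such that*
$$
\int G\,d\nu^\rho\le\int\overline G\,d\tau+\varepsilon\|G\|_1\qquad(G\in\mathcal G_{n+M}), \tag{6}
$$
$$
\int|Ff|^2d\nu^\rho\ge\frac1{44}\int|Ff|^2d\tau-\varepsilon. \tag{7}
$$

*Proof. Step 1: the measure.* Let $K$ be a large integer, and take $M,\Omega$ from Lemma 3.4 with $r=2K$. By flatness, $g(\omega)=2w(\omega)\omega^{K-kM}$ is integrable on $(0,\infty)$. Choose $s>0$ to maximize $Z=\int_s^{se^{1/K}}g$. A positive maximum exists because this integral is continuous in $s$ and tends to zero at both ends.

Let $\kappa$ be the image of $Z^{-1}g\,d\omega$ under $\omega\mapsto t=\omega/s$. Then
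$$
\kappa([1,e^{1/K}])=1,\qquad \kappa([u,ue^{1/K}])\le1\quad(u>0). \tag{8}
$$
Let $\nu$ be the image of $\tau\otimes m_M|_\Omega$ under $a\mapsto a/s$, divided by $8Zs^{kM-K}$. It is symmetric, so positive and negative dilations contribute equally to $\nu^\rho$. Changing variables gives, for every nonnegative Borel $G$,
$$
\int G\,d\nu^\rho=\frac18\iint t^{-K}\left[\int_{t\Omega}G(t\xi,\zeta)\,m_M(d\zeta)\right]\tau(d\xi)\,\kappa(dt). \tag{9}
$$

*Step 2: the upper bound.* Let $G\in\mathcal G_{n+M}$. The bracket in (9) is at most $\overline G(t\xi)$. For $t\le1$ it is at most $2t^{2K}\overline G(t\xi)$, by (4) applied to $G(t\xi,\cdot)$. Therefore
$$
\int G\,d\nu^\rho\le\iint\overline G(t\xi)\,\tau(d\xi)\,q(dt),\qquad q(dt)=\tfrac14e^{-K|\log t|}\kappa(dt).
$$
For each integer $i\ge0$, (8) gives
$$
q\{|\log t|\ge i/K\}\le\tfrac12\sum_{l\ge i}e^{-l}\le e^{-i}.
$$
Thus $q$ has mass at most one, and $\int\min(1,|t-1|)\,dq\to0$ as $K\to\infty$. On the support of $\tau$, Lemma 3.2 gives
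$$
|\overline G(t\xi)-\overline G(\xi)|\le C\min(1,|t-1|)\|G\|_1,
$$
with $C$ independent of $K$, $M$, and $G$. For large $K$ we obtain (6) with $\varepsilon/2$.

*Step 3: the lower bound.* By independence, $|Ff(\xi,\zeta)|^2=|Ff(\xi)|^2\Phi^{\otimes M}(\zeta)$. Keep only $1\le t\le e^{1/K}$ in (9). Then (5) and (8) give
$$
\int|Ff|^2d\nu^\rho\ge\frac1{16e}\inf_{1\le t\le e^{1/K}}\int|Ff(t\xi)|^2\tau(d\xi).
$$
Since $Ff$ is continuous and $16e<44$, this gives (7) with $\varepsilon/2$ for large $K$.

*Step 4: discretization.* Fix such a $K$. The measure $\nu$ is finite and compactly supported. By Lemma 3.2(b), the function $a\mapsto\int w(\omega)G(\omega a)d\omega$ has Lipschitz constant at most $C'\|G\|_1$, with $C'$ independent of $G$. The corresponding function for $|Ff|^2$ is continuous. Partition the support of $\nu$ into finitely many small cells and move the mass of each cell to one of its points. For a fine enough partition, (6) and (7) hold. ∎

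### 3.3 Existence of a Plancherel measure

The following theorem is the first main result.

**Theorem 3.6 (Exact Plancherel identity).** *Let $\mu$ be as in Section 1.4 and let $\rho$ be flat. A Plancherel measure for $(\mu,\rho)$ exists if and only if $\mu$ is uniform and $E$ has the Turán property. In that case there are weights $c_n>0$ and directions $a_n$, each with finitely many nonzero blocks, such that*
$$
\sum_nc_n\int_{\mathbb R}|R_\rho f(a_n,b)|^2\,db=\|f\|^2\qquad(f\in L^2(\mu)). \tag{10}
$$
*The necessity holds for every filter.*

*Proof. Sufficiency.* Choose a countable dense subset of $L^2(\mu)$ contained in $\bigcup_nL^2_n$. List it as $f_1,f_2,\dots$, with each element occurring infinitely often. Put $\gamma_i=1-2^{-i}$. We construct finitely supported measures $0=\nu_1\le\nu_2\le\cdots$ such that $\nu_i$ is carried by some $\mathbb R^{kn}$ and
$$
\int G\,d\nu_i^\rho\le\gamma_i\|G\|_1\qquad(G\in\mathcal G_n). \tag{11}
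$$
Condition (11) persists when $n$ is increased, because $G(\xi,0)\le\overline G(\xi)$ by Lemma 3.2(c).

Given $\nu_i$, increase $n$ so that $f_i\in L^2_n$. Let $\tau'$ complete $\nu_i^\rho$ as in Lemma 3.3, with $\gamma=\gamma_i$. Let $\tau$ be the restriction of $\tau'$ to a centred ball so large that
$$
\int|Ff_i|^2d\tau\ge\tfrac12\int|Ff_i|^2d\tau'=\tfrac12\bigl(\gamma_i\|f_i\|^2-\|R_\rho f_i\|_{\nu_i}^2\bigr).
$$
Apply Proposition 3.5 to $\tau$, $f_i$, and $\varepsilon=2^{-i-1}$. Add the resulting measure to $\nu_i$ to obtain $\nu_{i+1}$. For $G\in\mathcal G_{n+M}$, Lemma 3.2(c) and (6) give
$$
\int G\,d\nu_{i+1}^\rho\le\int\overline G\,d(\nu_i^\rho+\tau')+2^{-i-1}\|G\|_1=\gamma_{i+1}\|G\|_1.
$$
Thus (11) is preserved. By (7),
$$
\|R_\rho f_i\|_{\nu_{i+1}}^2-\|R_\rho f_i\|_{\nu_i}^2\ge\tfrac1{88}\bigl(\gamma_i\|f_i\|^2-\|R_\rho f_i\|_{\nu_i}^2\bigr)-2^{-i-1}. \tag{12}
$$

Let $\nu=\sup_i\nu_i$. Lemma 3.3, applied to the projection of $f$ onto $L_n^2$, gives $\|R_\rho f\|_{\nu_i}\le\|f\|$ for all $f\in L^2(\mu)$. Hence $\|R_\rho f\|_\nu\le\|f\|$. Each atom of $\nu$ has finite mass, since $\int w(\omega)|F1(\omega a)|^2d\omega>0$ by analyticity in $\omega$.

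Fix $f$ in the dense set, and let $i\to\infty$ through the indices with $f_i=f$. The left side of (12) tends to zero, since it is an increment of a bounded increasing sequence. Therefore $\|R_\rho f\|_\nu\ge\|f\|$. A contraction that preserves norms on a dense set is an isometry, which proves (10).

*Necessity.* Let $\nu$ be a Plancherel measure. By Corollary 2.3, $\mu$ is uniform. For $a\in\mathcal H$ write $\xi_j=\ell_ja_j$. By (1) with $f=1$, the measure $P=\prod_i\Phi(\xi_i)\,\nu^\rho$ is a probability measure on $\mathcal H$.

Let $\tau_j$ be the image of $\prod_{i\ne j}\Phi(\xi_i)\,\nu^\rho$ under $a\mapsto\xi_j$. Applying (1) to $f=u(U_j)$ gives
$$
\int|\widehat u|^2d\tau_j=\int|\widehat u|^2dm_1\qquad(u\in C_c^\infty(E)).
$$
Modulating one fixed $u$ with $\widehat u(0)\ne0$ shows that $\tau_j$ is uniformly bounded on unit balls. So $\Lambda(h)=\int\widehat h\,d(\tau_j-m_1)$ is a tempered distribution.

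By polarization, $\Lambda(u*v(-\cdot))=0$ for real $u,v\in C_c^\infty(E)$. Letting $v$ tend to the point mass at $y\in E$ shows that $\Lambda$ vanishes on $E-y$. These open sets cover $E-E$, so $\Lambda$ vanishes there. For $G\in\mathcal G_1$ we conclude that
$$
\|G\|_1=\int G\,d\tau_j\ge\int G\Phi\,d\tau_j=\int G(\ell_ja_j)\,P(da).
$$
For every $a\in\mathcal H$ we have $\ell_ja_j\to0$. By dominated convergence the right side tends to $G(0)$, which is the Turán property. ∎

## 4 Filters and direction measures on the Hilbert cube

We now show that flatness is necessary for scalar coordinates and that the direction measure must depend on the filter. Until Theorem 4.3, $k=1$ and $\mu$ is uniform. Translating $\mu$ changes $Ff$ only by a unimodular factor, so after rescaling the $\ell_j$ we may take $E=(-1,1)$. Then $\|U_j\|^2=1/3$ for every $j$.

**Lemma 4.1 (A monotone majorant).** *There are $C>0$, $0<\eta\le1/2$, and a Borel function $H\ge0$ on $\mathcal H$ such that $t\mapsto H(ta)$ is nonincreasing on $(0,\infty)$ and*
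$$
\sum_j|FU_j(a)|^2\le CH(a)\le C\int_1^2|F1(s\eta a)|^2\,ds\qquad(a\in\mathcal H).
$$

*Proof.* Put $\varphi(t)=\sin t/t$ and $\xi_j=\ell_ja_j$. Then
$$
|F1(a)|^2=\prod_i\varphi(\xi_i)^2,\qquad |FU_j(a)|^2=\varphi'(\xi_j)^2\prod_{i\ne j}\varphi(\xi_i)^2.
$$
We have $\varphi(t)=1-t^2/6+O(t^4)$ at zero and $|\varphi|<1$ elsewhere, and both $\varphi$ and $\varphi'$ are $O(1/|t|)$ at infinity. So for a small $c>0$, with $y(t)=ct^2/(1+ct^2)$,
$$
\varphi(t)^2\le\frac1{1+2ct^2},\qquad \varphi'(t)^2\le\frac{Cy(t)}{1+2ct^2}.
$$
Define $H(a)=\prod_i(1+c\xi_i^2)^{-1}$. Since $1+2ct^2=(1+ct^2)(1+y(t))$,
$$
\sum_j|FU_j(a)|^2\le CH(a)\frac{\sum_jy(\xi_j)}{\prod_j(1+y(\xi_j))}\le CH(a).
$$

For the second inequality, we claim that for some $C_1$ and all real $t$,
$$
\int_1^2\log\varphi(st)^2\,ds\ge-\log(1+C_1t^2).
$$
If $|t|\le1$, the integrand is $O(t^2)$ because $|st|\le2<\pi$. If $|t|\ge1$, it is at least $\log\sin^2(st)-\log(4t^2)$. The function $\log\sin^2$ is periodic and locally integrable, so its averages over intervals of length at least one are bounded below. This proves the claim.

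Choose $\eta\le1/2$ with $C_1\eta^2\le c$. Jensen's inequality gives
$$
\int_1^2\prod_i\varphi(s\eta\xi_i)^2ds\ge\prod_i(1+C_1\eta^2\xi_i^2)^{-1}\ge H(a).\qquad∎
$$

As in [1], call $\nu$ *homogeneous* if, for some $\alpha$, its image under $a\mapsto ta$ is $t^{-\alpha}\nu$ for every $t>0$.

**Theorem 4.2 (Obstructions on the cube).** *If $\rho$ is not flat, or if $\nu$ is homogeneous, then*
$$
\sum_j\|R_\rho U_j\|_\nu^2\le C\|R_\rho1\|_\nu^2 \tag{13}
$$
*for some $C<\infty$, and $\nu$ is not a frame measure. Moreover, no $\nu$ is a frame measure for all band-pass filters.*

*Proof.* For a frame measure the left side of (13) is infinite and the right side is finite, so (13) excludes the frame property. Lemma 4.1 and (1) give
$$
\sum_j\|R_\rho U_j\|_\nu^2\le C\int H\,d\nu^\rho\le C\int_1^2\int|F1(s\eta a)|^2\,\nu^\rho(da)\,ds. \tag{14}
$$
If $\nu$ is homogeneous, so is $\nu^\rho$, and (13) follows.

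If $\rho$ is not flat, then $w(\omega)\asymp\omega^{2n}$ on some interval $(0,\delta]$, for an integer $n\ge0$. We use in turn the monotonicity of $H$, Lemma 4.1, and the bound $w(\omega)\lesssim w(s\eta\omega)$ on $(0,\delta]$:
$$
\begin{aligned}
\int_0^\infty w(\omega)H(\omega a)\,d\omega
&\lesssim\int_0^\delta w(\omega)H(\omega a)\,d\omega\\
&\le\int_1^2\!\!\int_0^\delta w(\omega)|F1(s\eta\omega a)|^2d\omega\,ds
\lesssim\int_0^\delta w(\omega)|F1(\omega a)|^2d\omega.
\end{aligned}
$$
The constants do not depend on $a$. Apply this to $\pm a$, integrate against $\nu$, and use the first inequality of (14) to obtain (13).

Finally, let $\rho$ be band-pass. The right side of (14) equals $C\iint w_1(\omega)|F1(\omega a)|^2d\omega\,d\nu$, where
$$
w_1(\omega)=\int_1^2w\Bigl(\frac\omega{s\eta}\Bigr)\frac{ds}{s\eta}.
$$
This function is bounded and compactly supported away from zero. The right side of (14) is therefore at most $\|R_\psi1\|_\nu^2$ for some band-pass $\psi$. Thus $\nu$ cannot be a frame measure for both $\rho$ and $\psi$. ∎

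We can now answer the question of Section 1.1 for scalar coordinates.

**Theorem 4.3 (Characterization).** *Let $k=1$, let $\mu$ be any input measure of Section 1.4, and let $\rho$ be a filter. The following are equivalent.*

(i) *There is a Plancherel measure for $(\mu,\rho)$.*

(ii) *There is a frame measure for $(\mu,\rho)$.*

(iii) *The measure $\mu$ is uniform and all moments of $\rho$ vanish.*

*Proof.* Clearly (i) implies (ii). Corollary 2.3 and Theorem 4.2 show that (ii) implies (iii). For $h\in C_c^\infty((-2,2))$ with $\widehat h\ge0$, Poisson summation gives
$$
\widehat h(0)\le\sum_{n\in\mathbb Z}\widehat h(\pi n)=2h(0).
$$
So intervals have the Turán property, and (iii) implies (i) by Theorem 3.6. ∎

## 5 Reconstruction formulas and activation functions

The Plancherel identity gives network representations with no frame operator. In this section $\mu$ is uniform, $E$ has the Turán property, and $\psi$ is a band-pass filter. We fix a Plancherel measure $\sum_nc_n\delta_{a_n}$ for $(\mu,\psi)$ from Theorem 3.6, with distinct $a_n$.

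**Theorem 5.1 (Exact reconstruction).** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous and of polynomial growth. Suppose that near $\operatorname{supp}\psi^\sharp$ the distribution $\sigma^\sharp$ is a smooth function without zeros. Define a band-pass filter $\rho$ by $\rho^\sharp(-\omega)=|\psi^\sharp(\omega)|^2/\sigma^\sharp(\omega)$. For every separable Hilbert space $\mathcal Y$ and every $f\in L^2(\mu;\mathcal Y)$,*
$$
f=\sum_nc_n\int_{\mathbb R}R_\rho f(a_n,b)\,\sigma(\langle a_n,\cdot\rangle-b)\,db. \tag{15}
$$
*Each integral converges absolutely, and the series converges unconditionally in $L^2(\mu;\mathcal Y)$. Every partial sum has norm at most that of $f$.*

*Proof.* The filter $\rho$ is real because $\sigma^\sharp$ is Hermitian. Each $\langle a_n,\cdot\rangle$ is bounded on the support of $\mu$. Hence $\int\|f(x)\|_{\mathcal Y}|\rho(\langle a_n,x\rangle-b)|\,d\mu$ decays faster than any power of $b$. This gives absolute convergence and justifies Fubini below.

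For real $t,t'$,
$$
\int\rho(t'-b)\sigma(t-b)\,db=\frac1{2\pi}\int|\psi^\sharp(\omega)|^2e^{i\omega(t-t')}d\omega=\int\psi(t'-b)\psi(t-b)\,db.
$$
So the $n$th term of (15) is unchanged when $(\rho,\sigma)$ is replaced by $(\psi,\psi)$. It then equals $R_\psi^*\Pi_nR_\psi f$, where $\Pi_n$ restricts a coefficient to $\{a_n\}\times\mathbb R$. The $\Pi_n$ are mutually orthogonal projections with sum the identity. Applying (10) to the coordinates of $f$ in a basis of $\mathcal Y$ shows that $R_\psi$ is an isometry, and the remaining assertions follow. ∎

Away from zero, the transforms of ReLU and $\tanh$ are $-\omega^{-2}$ and $-i\pi/\sinh(\pi\omega/2)$. These activations, the Gaussian, and the Gaussian distribution function satisfy the hypothesis for every $\psi$, so they can share the same directions and weights. Each partial sum of (15) has a coefficient measure with finite variation and finite moments of all orders. The sampling bound of [1, Section 6] therefore applies to it when $\sigma$ is Lipschitz.

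**Corollary 5.2 (A Parseval frame of neurons).** *If $\operatorname{supp}\psi^\sharp\subset[-\pi/\delta,\pi/\delta]$, then the neurons*
$$
g_{n,i}(x)=\sqrt{\delta c_n}\,\psi(\langle a_n,x\rangle-\delta i),\qquad n\ge1,\ i\in\mathbb Z,
$$
*satisfy $\sum_{n,i}|\langle f,g_{n,i}\rangle|^2=\|f\|^2$ for all $f\in L^2(\mu)$.*

*Proof.* The function $R_\psi f(a_n,\cdot)$ is continuous, square integrable, and band-limited to $[-\pi/\delta,\pi/\delta]$. By the sampling theorem its squared norm is $\delta\sum_i|R_\psi f(a_n,\delta i)|^2$. Insert this into (10). ∎

## 6 Examples of input measures

Two examples show the effects of the block geometry and of network depth.

**Example 6.1 (Balls, tiles, and triangles).** Let $\mu$ be uniform. If $E$ is a ball or tiles $\mathbb R^k$ by translations, every flat filter has a Plancherel measure. If $E$ has no centre of symmetry, no filter has one. In contrast, for any bounded $E$, any flat filter, and any finite $n$, a multiple of $m_n$ is a Plancherel measure on $L^2_n$.

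*Proof.* Balls and convex tiles are centrally symmetric. For them the Turán constant of $E-E$ is $2^{-k}|E-E|=|E|$ by [12, 13, 14].

If $E$ has no centre of symmetry, put $E'=(E-E)/2$. Then $E'-E'=E-E$, and $|E'|>|E|$ by the equality case of the Brunn–Minkowski inequality. For real $u\in C_c^\infty(E')$ close to $\mathbf 1_{E'}$ in $L^2$, the function $h=u*u(-\cdot)$ has $\int h>|E|h(0)$. Theorem 3.6 now gives both claims.

For the last statement, use (1) and $m_n^\rho=\bigl(\int w(\omega)|\omega|^{-kn}d\omega\bigr)m_n$. ∎

**Example 6.2 (Gaussian inputs).** Let $k=1$ and let $p$ be the standard normal density, which gives the input measures of [1]. Then $L^2(\mu)$ has no ridge frame, but it has a countable Parseval frame of second-layer neurons.

*Proof.* The first statement is Corollary 2.3. Let $\mathcal N$ be the normal distribution function. The injective map $\Psi(x)=(\ell_j\mathcal N(x_j/\ell_j))_j$ carries $\mu$ to the uniform measure with $E=(0,1)$, so composition with $\Psi$ is unitary. The functions $g_{n,i}\circ\Psi$ from Corollary 5.2 therefore form a Parseval frame. Each applies $\psi$ to an affine combination of finitely many first-layer neurons $\mathcal N(x_j/\ell_j)$. ∎

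## 7 Discussion

We summarize what the results settle and what remains open.

**Main results.** Infinite dimension does not force a frame operator into ridgelet reconstruction. On the Hilbert cube the classical isometry holds for exactly those filters that are admissible in every finite dimension. For vector blocks, the passage to infinitely many factors adds one condition, the Turán property. It is necessary because the blocks of a direction tend to zero. It is sufficient because it lets us add unused blocks without losing the upper frame bound.

**Position among related results.** The transform of [1] has an explicit direction measure that serves all admissible filters, and it accommodates Gaussian inputs. Corollary 2.3 and Theorem 4.2 show that, for the scalar product inputs considered here, neither Gaussian inputs nor a filter-independent direction measure is compatible with stability in $L^2(\mu)$. The present construction gives up both and obtains an exact identity.

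**Open problems.** An explicit Plancherel measure on the cube could lead to convergence rates in (15) for smooth targets. For $k\ge2$ it remains to decide whether flatness is always necessary, and which bodies without the Turán property still admit a frame measure. We also do not treat inputs with dependent blocks.
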